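\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{The exact degeneracy of the Fisher information in the sine-skewed family on the $d$-dimensional torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sine-skewing is a standard way of building asymmetric distributions on the $d$-dimensional torus. Schutte, Loizidou and Laheurte recently gave a criterion for its location--skewness information matrix to be singular at symmetry. We determine the null space of the full matrix, nuisance parameters included, at every interior value of the skewness parameter. At symmetry this corrects their criterion and expresses the rank through the Fourier spectrum of the log-density. We then measure the singularity. For smooth families, under a rank condition that holds on an open dense set of nuisance values, we give matching upper and lower bounds for the Hellinger distance between any two distributions near a singular point, and we find the asymptotic minimax risk for skewness with its exact constant. The minimax rate is $n^{-1/6}$ in every dimension and for every positive corank, although maximum likelihood achieves $n^{-1/4}$ at symmetry.
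\end{abstract}

\noindent\textbf{Keywords:} Directional statistics; Fisher information singularity; Hellinger distance; Minimax risk

\section{Introduction}\label{sec:intro}

A vector of $d$ angles is a point of the torus $\T^d=\R^d/(2\pi\Z)^d$. Observations of this kind include the dihedral angles of proteins \cite{MTS,MHTS} and repeated measurements of wind direction \cite{Kato}. The usual models for them are the von Mises distribution, its Sine and Cosine extensions \cite{SHD,MTS,MHTS}, and the wrapped normal and wrapped Cauchy families \cite{KP}.

Each of these models is symmetric about its centre, and data often are not. Following the construction of the skew-normal law \cite{Azz} and its circular versions \cite{UJ,AP}, Ameijeiras-Alonso and Ley \cite{AL} introduced the sine-skewed densities
\begin{equation}\label{eq:model}
f_\eta(\theta)=f_0(\theta-\mu;\vartheta)\Bigl(1+\sum_{j=1}^d\lambda_j\sin(\theta_j-\mu_j)\Bigr),\qquad \eta=(\mu,\lambda,\vartheta).
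\end{equation}
Here $f_0$ is an even density, $\mu\in\T^d$ is the location, $\lambda\in\R^d$ is the skewness, and $\vartheta\in\R^p$, $p\ge0$, collects nuisance parameters such as concentration and dependence. We work throughout in the interior $\sum_j|\lambda_j|<1$ of the admissible range.

The Fisher information matrix (FIM) of such a model may be singular at $\lambda=0$. Hallin and Ley \cite{HL12,HL14} analysed this phenomenon for Euclidean data. On the circle, Ley and Verdebout \cite{LV} traced it to the von Mises density, and Anastasiou, Ley and Loizidou \cite{ALL} observed it for the Cosine model. The closest work to ours is that of Schutte, Loizidou and Laheurte \cite{SLL}. Their Theorem~1 states that the FIM for $(\mu,\lambda)$ is singular at $\lambda=0$ exactly when some function $f_0(\theta)\exp(\sum_j\gamma_j\cos\theta_j)$ is invariant along a direction with no zero coordinate. Ley and Loizidou \cite{LL} have since given the analogous criterion for arctan-skewing, where they ask only for a nonzero direction. Both criteria concern $\lambda=0$, keep $\vartheta$ fixed, and decide only whether the determinant vanishes. Away from symmetry, nonsingularity is taken as a hypothesis in likelihood theory; see condition A6 of \cite{MSA}.

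For inference one also needs to know how much information is lost. When the FIM has corank one, Rotnitzky, Cox, Bottai and Robins \cite{RCBR} derived the limit law of the maximum likelihood estimator (MLE) at the singular point. They showed that if the first nonvanishing derivative of the log-likelihood has even order, then the sign of the estimator is governed by the next derivative. This is the mechanism behind the exponents $1/4$ and $1/6$ below. Higher-order scores and their orthogonalization are also central to \cite{HL14}. That a minimax rate can be slower than every pointwise rate is known from finite mixtures \cite{HK}, and Yang and Wu \cite{YW} derive exact minimax constants near nonidentification from Gaussian limit experiments. What we add is a description of \eqref{eq:model} that is uniform over pairs of parameters, allows any corank, and yields the exact minimax risk.

Section~\ref{sec:main} contains three theorems. The first gives the null space of the full FIM for every $\lambda$, the second gives the Hellinger geometry near symmetry, and the third gives the minimax risk. Section~\ref{sec:examples} applies them to standard models and shows by examples that two of the hypotheses cannot be removed. Section~\ref{sec:discussion} discusses the results, and the proofs are in the Appendix.

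\section{Fisher information singularity at, near and away from symmetry}\label{sec:main}

Write $s(\theta)=(\sin\theta_j)_{j\le d}$ and $c(\theta)=(\cos\theta_j)_{j\le d}$. The inner and coordinatewise products of vectors are $x\cdot y$ and $x\circ y$, the coordinate vectors are $e_j$, and $\partial_\alpha=\alpha\cdot\nabla_\theta$. Fourier coefficients are $\widehat g(k)=(2\pi)^{-d}\int g(\theta)e^{-ik\cdot\theta}\,d\theta$. Let $\mathcal F$ be the class of even probability densities on $\T^d$ that are positive almost everywhere.

\begin{assumption}\label{ass:1}
The density $f_0=f_0(\cdot\,;\vartheta)\in\mathcal F$ has a weak gradient, and $\int|\nabla f_0|^2/f_0<\infty$. The $p$ components of the nuisance score $\dot\ell=\nabla_\vartheta\log f_0$ are even and are linearly independent elements of $L^2(f_0)$.
\end{assumption}

With $L=\lambda\cdot s$, the score of \eqref{eq:model}, as a function of $\theta-\mu$, is
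\begin{equation}\label{eq:score}
S=\Bigl(-\frac{\nabla f_0}{f_0}-\frac{\lambda\circ c}{1+L},\ \frac{s}{1+L},\ \dot\ell\Bigr).
\end{equation}
The FIM $I(\lambda,\vartheta)=\E[SS^\intercal]$ does not depend on $\mu$. We write vectors in its domain as $(\alpha,\beta,\tau)\in\R^d\times\R^d\times\R^p$.

As an illustration, take $p=0$ and $f_0\propto\exp(\cos\theta_1+\cos2\theta_2)$. At $\lambda=0$,
\[
S=(\sin\theta_1,\ 2\sin2\theta_2,\ \sin\theta_1,\ \sin\theta_2),
\]
so the FIM is singular, with null space spanned by $(1,0,-1,0)$. A direction satisfying the criterion of \cite{SLL} would give a null vector with $\alpha_2\ne0$. That criterion is therefore sufficient but not necessary.

We retain from \cite{SLL} the function $h_\gamma=f_0\exp(\gamma\cdot c)$, $\gamma\in\R^d$, and consider the linear space of all its invariant directions,
\[
K_\gamma=\{\alpha\in\R^d:\ h_\gamma(\cdot+t\alpha)=h_\gamma\text{ a.e., for every }t\in\R\}=\{\alpha:\partial_\alpha h_\gamma=0\}.
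\]

\begin{theorem}\label{thm:kernel}
Let Assumption~\ref{ass:1} hold.
\begin{enumerate}
\item[(i)] There is a $\gamma\in\R^d$ such that $K=K_\gamma$ contains $K_{\gamma'}$ for all $\gamma'$, and
\[
\ker I(0,\vartheta)=\{(\alpha,\gamma\circ\alpha,0):\alpha\in K\}.
\]
If $G=\log f_0$ is integrable, one can take $\gamma_j=-2\widehat G(e_j)$, and $K=\Lambda^\perp$, where
\[
\Lambda=\bigl\{k\in\Z^d\setminus\{\pm e_1,\dots,\pm e_d\}:\widehat G(k)\ne0\bigr\}.
\]
In that case $\operatorname{rank}I(0,\vartheta)=d+p+\dim\operatorname{span}\Lambda$.

\item[(ii)] For any $\lambda$, put $A=(\alpha\circ\lambda)\cdot c$ and $B=\beta\cdot s$. Then $(\alpha,\beta,\tau)\in\ker I(\lambda,\vartheta)$ if and only if, almost everywhere,
\begin{equation}\label{eq:null}
\frac{\partial_\alpha f_0}{f_0}=\frac{B+AL}{1-L^2},\qquad \tau\cdot\dot\ell=\frac{A+BL}{1-L^2}.
\end{equation}

\item[(iii)] Let $\lambda\ne0$. Suppose that $p=0$, or that the components of $Q\nabla f_0/f_0$ are trigonometric polynomials for some strictly positive trigonometric polynomial $Q$ of degree at most one in each variable. Then
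\[
\ker I(\lambda,\vartheta)=\{(\alpha,0,0):\ \partial_\alpha f_0=0,\ \alpha\circ\lambda=0\}.
\]
\end{enumerate}
\end{theorem}

Thus the rank at symmetry is found by deleting the first harmonics of $\log f_0$ and counting the independent frequencies that remain. Part (iii) covers every density proportional to $Q^\nu e^{F}$, with $\nu\in\R$ and $F$ a trigonometric polynomial, whatever nuisance family it belongs to. Unless such a density is itself invariant along some direction, its FIM is nonsingular for all $\lambda\neq0$.

The first assertion of (i) extends to other skewing mechanisms. Its proof is unchanged if the skewness scores at symmetry are any continuous, odd, nonzero functions $\chi_j(\theta_j)$, provided $\cos\theta_j$ is replaced by a primitive of $-\chi_j$. This includes the mechanism of \cite{Bek} and arctan-skewing \cite{LL}, for which $\chi_j\propto\sin/(1+\sin^2)$.

We next describe the model around a symmetric point.

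\begin{assumption}\label{ass:2}
For $\vartheta$ near $\vartheta_0$, we have $f_0(\cdot\,;\vartheta)\in\mathcal F$, the function $G=\log f_0$ is $C^2$ in $(\theta,\vartheta)$, and the corank $r$ of $I(0,\vartheta)$ is constant. The FIM of the unskewed model, with parameter $(\mu,\vartheta)$, is nonsingular at $\vartheta_0$.
\end{assumption}

The condition on the corank is empty when $p=0$. In general it holds for $\vartheta_0$ in an open dense set, because the rank is lower semicontinuous and takes finitely many values. By translation invariance we may centre the location at zero, and we put
\[
\Theta=\{\eta:\ |\mu|\le\varepsilon,\ |\lambda|\le\varepsilon,\ |\vartheta-\vartheta_0|\le\varepsilon\},\qquad
H^2(\eta,\eta')=\int\bigl(\sqrt{f_\eta}-\sqrt{f_{\eta'}}\bigr)^2 .
\]
The symbol $\lesssim$ denotes an inequality up to a constant that is uniform over $\Theta$, and $\asymp$ denotes such inequalities in both directions.

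\begin{theorem}\label{thm:hellinger}
Let Assumption~\ref{ass:2} hold and let $\varepsilon>0$ be small enough. For all $\eta,\eta'\in\Theta$,
\begin{equation}\label{eq:hellinger}
H^2(\eta,\eta')\asymp(\eta'-\eta)^\intercal I(0,\vartheta)(\eta'-\eta)+|\lambda'-\lambda|^2|\lambda'+\lambda|^2+|\lambda'-\lambda|^6 .
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] The $r$ smallest eigenvalues of $I(\lambda,\vartheta)$ are $\asymp|\lambda|^2$, and the others are $\asymp1$.
\item[(ii)] The MLE over $\Theta$, based on $n$ independent observations, satisfies
\[
|\widehat\lambda-\lambda|=O_P(n^{-1/6}),\qquad \min\bigl(|\widehat\lambda-\lambda|,|\widehat\lambda+\lambda|\bigr)=O_P(n^{-1/4}),
\]
uniformly in $\eta\in\Theta$.
\end{enumerate}
\end{theorem}

The middle term of \eqref{eq:hellinger} recovers $\lambda$ up to a single overall sign, whatever the corank. Along the null space, only the last term separates $\lambda$ from $-\lambda$. To find its coefficient, define
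\[
T_{\alpha,\beta}=\tfrac13(\beta\cdot s)^3+(\beta\cdot s)\bigl((\alpha\circ\beta)\cdot c\bigr).
\]
Let $T^\perp_{\alpha,\beta}$ be its residual after orthogonal projection in $L^2(f_0(\cdot\,;\vartheta))$ onto the span of the functions $\partial_{e_j}G$ and $\sin\theta_j$, $j\le d$. With $\gamma=\gamma(\vartheta)$ and $K$ given by the Fourier formulas of Theorem~\ref{thm:kernel}(i), put
\[
J=\inf\Bigl\{\int\bigl(T^\perp_{\alpha,\gamma\circ\alpha}\bigr)^2f_0(\theta;\vartheta)\,d\theta:\ |\vartheta-\vartheta_0|\le\varepsilon,\ \alpha\in K,\ |\gamma\circ\alpha|=1\Bigr\}.
\]
Finally, for a standard normal variable $Z$, define the universal constant $C_*$ by
\[
\psi(v)=\E\bigl[(1-\tanh(v^2+vZ))^2\bigr],\qquad C_*=\max_{v>0}v^{2/3}\psi(v).
\]

\begin{theorem}\label{thm:minimax}
Let Assumption~\ref{ass:2} hold with $r\ge1$, and let $\varepsilon>0$ be small enough. Then $0<J<\infty$ and
\[
\lim_{n\to\infty}\ n^{1/3}\inf_{\widehat\lambda}\sup_{\eta\in\Theta}\E_\eta|\widehat\lambda-\lambda|^2=C_*\,J^{-1/3},
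\]
where the infimum is over all estimators based on $n$ independent observations.
\end{theorem}

The number $J$ therefore plays the part that the Fisher information has in a regular model. The proof constructs an estimator attaining the limit. It shrinks a preliminary estimate by a hyperbolic tangent, which is the two-point Bayes rule familiar from the bounded normal mean problem \cite{CS}.

\section{Examples of standard distributions}\label{sec:examples}

We set $\mu=0$. In the first two examples, $\mathcal G$ is the graph on $\{1,\dots,d\}$ whose edges are the pairs with $\delta_{jk}\ne0$.

\begin{itemize}
\item \textbf{Cosine distributions and products of von Mises distributions.} Let
\[
f_0\propto\exp\Bigl(\kappa\cdot c+\sum_{j<k}\delta_{jk}\cos(\theta_j-\theta_k)\Bigr),\qquad\kappa_j>0.
\]
Then $\gamma=-\kappa$, and each edge contributes $\pm(e_j-e_k)$ to $\Lambda$. So $K$ consists of the vectors that are constant on each component of $\mathcal G$, and the corank at symmetry is the number of components. By Theorem~\ref{thm:kernel}(iii), the FIM for all parameters is nonsingular whenever $\lambda\ne0$. Theorems~\ref{thm:hellinger} and~\ref{thm:minimax} apply at every point where the $\delta_{jk}$ that are being estimated are nonzero.

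\item \textbf{Sine distributions.} Replace $\cos(\theta_j-\theta_k)$ by $\sin\theta_j\sin\theta_k$. Each edge now contributes both $e_j-e_k$ and $e_j+e_k$, so the corank at symmetry is the number of isolated vertices of $\mathcal G$. The nonsingularity asserted for this family in \cite{SLL} thus holds exactly when $\mathcal G$ has no isolated vertex. Again there is no singularity at $\lambda\ne0$.

\item \textbf{The von Mises distribution.} For $d=1$ the minimax constant can be written with the modified Bessel functions $I_k=I_k(\kappa)$. Take $\beta=1$ and $\alpha=-1/\kappa$, so that $T=\frac13\sin^3\theta-\kappa^{-1}\sin\theta\cos\theta$. We have
\[
\E\sin^{2k}\theta=\frac{(2k-1)!!\,I_k}{\kappa^kI_0},\qquad
\E[\sin^{2k}\theta\cos\theta]=\frac{\kappa\,\E\sin^{2k+2}\theta}{2k+1},\qquad I_1=I_3+\frac{4I_2}{\kappa}.
\]
These give $\E[T\sin\theta]=0$, so $T^\perp=T$, and
\[
J=\frac{3I_2+2\kappa I_3}{3\kappa^4I_0}
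\]
for known $\kappa$. For unknown $\kappa$, the value of $J$ is the minimum of this expression over $|\kappa-\kappa_0|\le\varepsilon$.

\item \textbf{Wrapped Cauchy and cardioid distributions.} These, and the bivariate wrapped Cauchy distribution \cite{KP}, have $f_0\propto Q^\nu$ with $\nu=\pm1$ and, at interior parameter values, $Q$ as in Theorem~\ref{thm:kernel}(iii). At $\lambda=0$, a null vector satisfies $\nu\,\partial_\alpha Q=(\beta\cdot s)Q$. If $\beta_j\ne0$, the right side has larger degree in $\theta_j$ than the left, so $\beta=0$. Hence, whenever the unskewed model has nonsingular FIM, the sine-skewed model has nonsingular FIM for every $\lambda$. In particular, condition A6 of \cite{MSA} holds for the sine-skewed wrapped Cauchy distribution.

\item \textbf{Wrapped normal distributions.} Here $\widehat f_0(k)\propto\exp(-k^\intercal\Sigma k/2)$ with $\Sigma$ positive definite. In Fourier coefficients, the equation $\partial_\alpha f_0=(\beta\cdot s)f_0$ reads
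\[
\alpha\cdot k=-\sum_j\beta_je^{-\Sigma_{jj}/2}\sinh\bigl((\Sigma k)_j\bigr),\qquad k\in\Z^d.
\]
Choose $k$ outside finitely many hyperplanes so that the numbers $|(\Sigma k)_j|$ are positive and distinct. Comparing growth along the multiples of $k$ gives $\beta=0$, and then $\alpha=0$. There is no singularity at symmetry in any dimension.

\item \textbf{A singularity away from symmetry.} Let $d=1$ and $\lambda\ne0$. A nonzero solution of \eqref{eq:null} has $\alpha\ne0$, and integration of the first equation gives, for some $k\in\R$,
\[
f_0(\theta)\propto(1-\lambda^2\sin^2\theta)^{-1/2}\exp\Bigl(k\arctan\frac{\lambda\cos\theta}{\sqrt{1-\lambda^2}}\Bigr).
\]
Conversely, such an $f_0$ solves that equation with $\alpha=1$ and a suitable $\beta$. The even, nonzero function $z=(A+BL)/(1-L^2)$ then satisfies $zf_0=(Lf_0)'$. So $f_0(1+\vartheta z)$ is a density for small $\vartheta$, and for this family $I(\lambda,0)$ is singular. The hypothesis of Theorem~\ref{thm:kernel}(iii) therefore cannot be omitted.

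\item \textbf{Generalized von Mises distributions.} Let $f_0\propto\exp(\sum_{k=1}^M\vartheta_k\cos k\theta)$, with $M\ge3$ and $\vartheta_0=(\kappa,0,\dots,0)$, $\kappa>0$. All of Assumption~\ref{ass:2} holds except constancy of the corank. For $\eta_\pm=(\pm t,\mp\kappa t,\vartheta)$,
\[
\log\frac{f_{\eta_+}}{f_{\eta_-}}=2\sum_{k=1}^M\vartheta_k\sin(kt)\sin(k\theta)+F_t(\theta),\qquad
F_t(\theta)=\log\frac{1-\kappa t\sin(\theta-t)}{1+\kappa t\sin(\theta+t)} .
\]
The function $F_t$ is odd, and for each $k$ it is within $O(t^k)$ of a trigonometric polynomial of degree less than $k$. Its sine coefficients thus satisfy $b_k=O(t^k)$, with $b_1=-2\kappa t+O(t^2)$. The choice $\vartheta_k=-b_k/(2\sin kt)$ tends to $\vartheta_0$ as $t\to0$ and cancels the first $M$ harmonics, leaving $H(\eta_+,\eta_-)=O(t^{M+1})$. Le Cam's two-point bound, with $t$ a small multiple of $n^{-1/(2M+2)}$, shows that the minimax squared error is at least a constant times $n^{-1/(M+1)}$. So Theorems~\ref{thm:hellinger} and~\ref{thm:minimax} fail without the rank condition, and the exponent can be arbitrarily small.
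\end{itemize}

\section{Discussion}\label{sec:discussion}

For the von Mises and Cosine models, the FIM is singular only at $\lambda=0$, but the singularity affects estimation in a neighbourhood of that point. The skewness vector can be estimated up to sign with error $n^{-1/4}$. Along the null directions its sign stays uncertain until $|\lambda|$ exceeds the order $n^{-1/6}$, and this one binary ambiguity accounts for the whole leading term of the minimax risk.

This also limits what a reparametrization can do. A signed square of $\lambda$, as used on the real line in \cite{HL14}, restores the rate $n^{-1/2}$ at $\lambda=0$. In our setting it cannot do so uniformly: by \eqref{eq:hellinger}, there are pairs with skewness $\pm\lambda$ whose signed squares differ by order $|\lambda|^2$ while their Hellinger distance has order $|\lambda|^3$.

Theorems~\ref{thm:hellinger} and~\ref{thm:minimax} are local, and they exclude the nowhere dense set of nuisance values where the rank changes. The last example shows that the answer there depends on the nuisance family. We have not classified those cases, nor treated the boundary $\sum_j|\lambda_j|=1$.

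\appendix

\section{Proof of Theorem~\ref{thm:kernel}}

Put $u=\partial_\alpha f_0/f_0$ and $z=\tau\cdot\dot\ell$. Since $f_\eta>0$ almost everywhere, $(\alpha,\beta,\tau)$ is a null vector if and only if its inner product with \eqref{eq:score} vanishes almost everywhere, that is,
\[
(z-u)(1+L)=A-B .
\]
The functions $z,A$ are even and $u,B,L$ are odd. The equation is therefore equivalent to
\[
z=A+uL,\qquad u=B+zL .
\]
As $|L|<1$, solving this linear system gives (ii).

\medskip\noindent\emph{Proof of (i).} At $\lambda=0$, the equations say that $\tau=0$ and that $(\alpha,\beta)$ belongs to the linear space
\[
\mathcal N=\{(\alpha,\beta):\partial_\alpha f_0=(\beta\cdot s)f_0\}.
\]
For any $\gamma'$ we have $\partial_\alpha h_{\gamma'}=(u-(\gamma'\circ\alpha)\cdot s)h_{\gamma'}$. Hence
\begin{equation}\label{eq:KN}
\alpha\in K_{\gamma'}\iff(\alpha,\gamma'\circ\alpha)\in\mathcal N .
\end{equation}
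Let $(\alpha,\beta)\in\mathcal N$. Set $\gamma_j'=\beta_j/\alpha_j$ if $\alpha_j\ne0$, and $\gamma_j'=0$ otherwise. Then $\partial_\alpha h_{\gamma'}=B_0h_{\gamma'}$, where $B_0=\sum_{j:\alpha_j=0}\beta_j\sin\theta_j$. Since $\partial_\alpha B_0=0$, integration by parts on the torus gives
\[
\int B_0^2h_{\gamma'}=\int B_0\,\partial_\alpha h_{\gamma'}=0 .
\]
So $B_0=0$, which means that $\alpha_j=0$ implies $\beta_j=0$.

On $\mathcal N$, the linear functional $\beta_j$ thus vanishes on the kernel of the functional $\alpha_j$. It follows that $\beta_j=\gamma_j\alpha_j$ on all of $\mathcal N$, for a constant $\gamma_j$. By \eqref{eq:KN}, $\mathcal N=\{(\alpha,\gamma\circ\alpha):\alpha\in K_\gamma\}$, and every $K_{\gamma'}$ is contained in $K_\gamma$.

Now let $G$ be integrable. Translation by $t\alpha$ multiplies the $k$th Fourier coefficient by $e^{it\alpha\cdot k}$. So $K_{\gamma'}$ is the orthogonal complement of the Fourier support of $\log h_{\gamma'}=G+\gamma'\cdot c$. This support always contains $\Lambda$, and it equals $\Lambda$ for $\gamma_j^*=-2\widehat G(e_j)$. Hence $K=K_{\gamma^*}=\Lambda^\perp$. By \eqref{eq:KN}, the space $\{(\alpha,\gamma^*\circ\alpha):\alpha\in K\}$ is contained in $\mathcal N$. The two have the same dimension, so they are equal.

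\medskip\noindent\emph{Proof of (iii).} It suffices to show that \eqref{eq:null} forces $A=B=0$. Indeed, this gives $\beta=0$, $\alpha\circ\lambda=0$, $\partial_\alpha f_0=0$ and $\tau=0$, and these conditions in turn imply \eqref{eq:null}.

If $p=0$, then $A+BL=0$. Adding $\pi$ to every coordinate changes the sign of $A$ and preserves $BL$, so $A=BL=0$. Trigonometric polynomials form an integral domain and $L\neq0$, so $B=0$.

Under the other hypothesis, $Q(B+AL)=(Qu)(1-L^2)$ is an identity of trigonometric polynomials, and so it holds for complex arguments. Choose $j$ with $\lambda_j\ne0$ and fix real values of the other coordinates. Because $\sum_k|\lambda_k|<1$, each of $1+L$ and $1-L$ has two distinct, conjugate, nonreal zeros in $\theta_j$ modulo $2\pi$. The two pairs are disjoint. The polynomial $Q$ has at most two zeros, and its zero set is closed under conjugation. Hence, for at least one choice of sign, $Q$ is nonzero at both zeros of $1\pm L$.

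At those two points $B+AL=B\mp A$ vanishes. Having degree at most one in $\theta_j$, the function $B\mp A$ is then a constant multiple of $1\pm L$. The coefficient of $\sin\theta_j$ identifies the multiple as $\pm\beta_j/\lambda_j$. Since the other coordinates were arbitrary, the trigonometric polynomials
\[
F_\pm=B\mp A\mp\frac{\beta_j}{\lambda_j}(1\pm L)
\]
satisfy $F_+F_-=0$ on $\T^d$. One of them therefore vanishes identically. Integrating it gives $\beta_j=0$. Then $B=\pm A$, and parity gives $A=B=0$. \qed

\section{Proof of Theorem~\ref{thm:hellinger}}

All implied constants in this section remain valid when $\varepsilon$ is decreased. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to Lebesgue measure.

Choose finitely many elements of $\Lambda(\vartheta_0)$ with the same span as $\Lambda(\vartheta_0)$. By continuity they lie in $\Lambda(\vartheta)$ for $\vartheta$ near $\vartheta_0$, so $K(\vartheta)\subseteq K(\vartheta_0)$. Since the corank is constant, $K(\vartheta)=K$ does not depend on $\vartheta$. Let $\Pi$ be the orthogonal projection onto $K^\perp$, and write
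\[
G=g-\gamma\cdot c,\qquad\gamma_j=-2\widehat G(e_j).
\]
For each $\vartheta$, the function $g$ is invariant under translations by $K$ and has no frequency $\pm e_j$. In particular,
\begin{equation}\label{eq:support}
G,\ \nabla_\theta G\text{ and }\dot\ell\text{ have Fourier support in }K^\perp\cup\{\pm e_1,\dots,\pm e_d\}.
\end{equation}
If $\Pi\alpha=0$ and $\gamma(\vartheta_0)\circ\alpha=0$, then $\partial_\alpha G(\cdot\,;\vartheta_0)=0$, and Assumption~\ref{ass:2} gives $\alpha=0$. By continuity, for small $\varepsilon$,
\begin{equation}\label{eq:alpha}
|\alpha|\lesssim|\Pi\alpha|+|\gamma\circ\alpha|\qquad(\alpha\in\R^d).
\end{equation}

For $\eta,\eta'\in\Theta$, define
\begin{gather*}
(\alpha,\beta,\tau)=\tfrac12(\eta'-\eta),\qquad\bar\lambda=\tfrac12(\lambda+\lambda'),\qquad y=\theta-\tfrac12(\mu+\mu'),\qquad D=\log(f_{\eta'}/f_\eta),\\
q=|\tau|+|\Pi\alpha|+|\beta-\gamma\circ\alpha|,\qquad R=|\beta||\bar\lambda|+|\beta|^3,\qquad\zeta=|\eta'-\eta|+|\bar\lambda| .
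\end{gather*}
Functions are evaluated at $(y,\vartheta)$ unless otherwise indicated. The score at symmetry in the direction $(\alpha,\beta,\tau)$ is
\[
X=\tau\cdot\dot\ell-\partial_\alpha G+\beta\cdot s=\tau\cdot\dot\ell-\partial_{\Pi\alpha}g+(\beta-\gamma\circ\alpha)\cdot s .
\]
The three terms on the right are orthogonal for Lebesgue measure, by parity and because $g$ has no first harmonics. They vanish only when $\tau$, $\Pi\alpha$ and $\beta-\gamma\circ\alpha$, respectively, vanish. Equivalence of norms in finite dimension and continuity in $\vartheta$ give
\begin{equation}\label{eq:X}
\|X\|_2\asymp\|X\|_\infty\asymp q,\qquad(\eta'-\eta)^\intercal I(0,\vartheta)(\eta'-\eta)=4\int X^2f_0\asymp q^2 .
\end{equation}

\begin{lemma}\label{lem:expansion}
Uniformly in $y$,
\begin{equation}\label{eq:expansion}
\tfrac12D=X+P-(\beta\cdot s)(\bar\lambda\cdot s)+T_{\alpha,\beta}+O\bigl(\zeta(q+R)\bigr),
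\end{equation}
where
\[
P=\sum_j\bigl\{\beta_j(\cos\alpha_j-1)-\gamma_j(\sin\alpha_j-\alpha_j)\bigr\}\sin y_j-\sum_j\bar\lambda_j\sin\alpha_j\cos y_j .
\]
Each of $P$, $(\beta\cdot s)(\bar\lambda\cdot s)$ and $T_{\alpha,\beta}$ is $O(\zeta q+R)$.
\end{lemma}

\begin{proof}
Put $\rho=|\alpha|+|\beta|$ and $w=|\bar\lambda|+\rho^2$. By \eqref{eq:alpha}, $\rho\lesssim q+|\beta|$. Hence $w\lesssim\zeta$ and $\rho w\lesssim\zeta q+R$. The three terms in the last assertion are $O(\rho w)$, which proves that assertion.

We have $\theta-\mu'=y-\alpha$ and $\theta-\mu=y+\alpha$. Taylor's formula and the identity $g(y\pm\alpha)=g(y\pm\Pi\alpha)$ give
\begin{align*}
\tfrac12\{G(y-\alpha;\vartheta')-G(y-\alpha;\vartheta)\}&=\tau\cdot\dot\ell+O(|\tau|^2+|\tau||\alpha|),\\
\tfrac12\{G(y-\alpha;\vartheta)-G(y+\alpha;\vartheta)\}&=-\partial_{\Pi\alpha}g-\sum_j\gamma_j\sin\alpha_j\sin y_j+O(|\Pi\alpha|^2).
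\end{align*}
Both errors are $O(\zeta q)$.

For the skewing factors, $\lambda'\cdot s(y-\alpha)=V+U$ and $\lambda\cdot s(y+\alpha)=V-U$, where
\begin{align*}
U&=\sum_j(\beta_j\cos\alpha_j\sin y_j-\bar\lambda_j\sin\alpha_j\cos y_j)=\beta\cdot s+O(\rho w),\\
V&=\sum_j(\bar\lambda_j\cos\alpha_j\sin y_j-\beta_j\sin\alpha_j\cos y_j)=\bar\lambda\cdot s-(\alpha\circ\beta)\cdot c+O(w^2).
\end{align*}
Since $U=O(\rho)$, $V=O(w)$ and $\rho^2\le w$,
\begin{align*}
\frac12\log\frac{1+V+U}{1+V-U}=\artanh\frac U{1+V}&=U-UV+\tfrac13U^3+O(\rho w^2)\\
&=U-(\beta\cdot s)(\bar\lambda\cdot s)+T_{\alpha,\beta}+O(\rho w^2).
\end{align*}
Here $\rho w^2\lesssim\zeta(q+R)$. Adding the three contributions, with the exact expression for $U$, gives \eqref{eq:expansion}.
\end{proof}

\noindent\emph{Proof of \eqref{eq:hellinger}.} The lemma and \eqref{eq:X} give $\|D\|_\infty\lesssim q+R$. For the reverse bound, put $\mathcal E=\|D\|_2+\zeta(q+R)$.

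Suppose first that $e_j\notin K^\perp$. Then $2e_j,3e_j\notin K^\perp$, and for each $k\ne j$ at least one of $e_j\pm e_k$ lies outside $K^\perp$. By \eqref{eq:support}, neither $X$ nor $P$ contains these frequencies. In the function $-(\beta\cdot s)(\bar\lambda\cdot s)+T_{\alpha,\beta}$, whose first term is even and whose second is odd, the coefficients of $\sin3y_j$, $\cos2y_j$ and $\cos(y_j\pm y_k)$ are
\[
-\tfrac1{12}\beta_j^3,\qquad\tfrac12\beta_j\bar\lambda_j,\qquad\pm\tfrac12(\beta_j\bar\lambda_k+\beta_k\bar\lambda_j).
\]
Taking these Fourier coefficients in \eqref{eq:expansion} yields, for every $k$,
\begin{equation}\label{eq:entries}
|\beta_j|^3\lesssim\mathcal E,\qquad|\beta_j\bar\lambda_k+\beta_k\bar\lambda_j|\lesssim\mathcal E .
\end{equation}
If instead $e_j\in K^\perp$, then $|\alpha_j|\le|\Pi\alpha|$, so $|\beta_j|\lesssim q$ and $|\beta_j|^3+|\beta_j||\bar\lambda|\lesssim\zeta q$. This proves the first bound in \eqref{eq:entries} for such $j$, and the second when both $e_j$ and $e_k$ lie in $K^\perp$. By symmetry in $j$ and $k$, \eqref{eq:entries} holds for all indices. Since
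\begin{equation}\label{eq:frob}
\sum_{j,k}(\beta_j\bar\lambda_k+\beta_k\bar\lambda_j)^2=2|\beta|^2|\bar\lambda|^2+2(\beta\cdot\bar\lambda)^2,
\end{equation}
we obtain $R\lesssim\mathcal E$. The lemma then gives $q\lesssim\|X\|_2\lesssim\mathcal E$. Thus $q+R\lesssim\|D\|_2+\zeta(q+R)$. As $\zeta\lesssim\varepsilon$, the last term can be absorbed when $\varepsilon$ is small. The densities are uniformly bounded above and away from zero, so
\begin{equation}\label{eq:equiv}
H(\eta,\eta')\asymp\|D\|_2\asymp\|D\|_\infty\asymp q+R .
\end{equation}
Together with \eqref{eq:X}, this is \eqref{eq:hellinger}.

\medskip\noindent\emph{Proof of (i).} For $\eta$ in the interior of $\Theta$ and $\Delta=(\alpha,\beta,\tau)$, we have $t^{-2}H^2(\eta,\eta+t\Delta)\to\frac14\Delta^\intercal I(\lambda,\vartheta)\Delta$ as $t\to0$. So \eqref{eq:hellinger} and the bound $|\Delta|\lesssim q+|\beta|$ give
\[
\Delta^\intercal I(\lambda,\vartheta)\Delta\asymp\Delta^\intercal I(0,\vartheta)\Delta+|\lambda|^2|\beta|^2\asymp\Delta^\intercal I(0,\vartheta)\Delta+|\lambda|^2|\Delta|^2 .
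\]
This extends to $\Theta$ by continuity. The nonzero eigenvalues of $I(0,\vartheta)$ are $\asymp1$, because that matrix is continuous and has constant rank. The min--max principle now gives (i).

\medskip\noindent\emph{Proof of (ii).} Consider the map
\[
\Phi(\eta)=\bigl(\vartheta,\ \Pi\mu,\ \lambda-\gamma(\vartheta)\circ\mu,\ \lambda\lambda^\intercal,\ (\lambda_j^3)_{j\le d}\bigr).
\]
The function $\gamma$ is Lipschitz, $\lambda'\lambda'^\intercal-\lambda\lambda^\intercal=2(\beta\bar\lambda^\intercal+\bar\lambda\beta^\intercal)$, and $\lambda_j'^3-\lambda_j^3=2\beta_j^3+6\beta_j\bar\lambda_j^2$. With \eqref{eq:frob}, these facts give $|\Phi(\eta')-\Phi(\eta)|\asymp q+R$.

Let $\theta^{(1)},\dots,\theta^{(n)}$ be a sample from $f_\eta$, and put $\mathbb G_n(\eta')=n^{-1/2}\sum_i\{D(\theta^{(i)})-\E_\eta D\}$, with $D$ regarded as a function of $\theta$. By \eqref{eq:equiv} and Hoeffding's inequality, this process has sub-Gaussian increments for a constant multiple of the Euclidean distance on $\Phi(\Theta)$. It vanishes at $\eta$. Dudley's inequality \cite[Corollary~2.2.8]{VW} bounds its expected supremum over a set containing $\eta$ by a constant times $\int_0^\infty\sqrt{\log N(x)}\,dx$, where $N(x)$ is the covering number of the set at radius $x$. For a subset of a Euclidean ball of radius $O(\delta)$ in fixed dimension, this integral is $O(\delta)$. Hence
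\[
\E_\eta\sup_{H(\eta,\eta')\le\delta}|\mathbb G_n(\eta')|\lesssim\delta .
\]
Since $\E_\eta D\le-H^2(\eta,\eta')$, the MLE satisfies $\mathbb G_n(\widehat\eta)\ge\sqrt n\,H^2(\eta,\widehat\eta)$. By Markov's inequality, the event $2^it<\sqrt n\,H(\eta,\widehat\eta)\le2^{i+1}t$ has probability $O(2^{-i}/t)$. Summing over $i\ge0$ gives $H(\eta,\widehat\eta)=O_P(n^{-1/2})$ uniformly in $\eta$. The last two terms of \eqref{eq:hellinger} then give (ii). \qed

\section{Proof of Theorem~\ref{thm:minimax}}

We keep the notation of the previous section, and write $\|\cdot\|$ for the norm of $L^2(f_0(\cdot\,;\vartheta))$.

By \eqref{eq:alpha}, the map $a\mapsto\gamma\circ a$ is injective on $K\ne\{0\}$, so $J<\infty$. Let $a\in K$ and $b=\gamma\circ a$, with $|b|=1$. Some $j$ has $|b_j|\ge d^{-1/2}$. Then $a_j\ne0$, so $3e_j\notin K^\perp$. By \eqref{eq:support}, projection does not change the coefficient $-b_j^3/12$ of $\sin3\theta_j$ in $T_{a,b}$. Since $f_0$ is uniformly bounded below, $J>0$.

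We shall also use the following consequence of Chebyshev's inequality. If $\E Y^2\le2$ and $v\ge1$, then
\begin{equation}\label{eq:tail}
\E\bigl[(1-\tanh(v^2+vY))^2\bigr]\le4\,\mathbb P(Y<-v/2)+(1-\tanh(v^2/2))^2\lesssim v^{-2}.
\end{equation}
In particular, the maximum defining $C_*$ is attained.

\medskip\noindent\emph{Lower bound.} Fix $\vartheta$ and $a\in K\setminus\{0\}$, and put $b=\gamma\circ a$ and $v=\|T_{a,b}^\perp\|$. Choose $a',b'\in\R^d$ such that
\[
T_{a,b}^\perp=T_{a,b}-\partial_{a'}G+\bigl(b'-\tfrac13\,a\circ a\circ b\bigr)\cdot s .
\]
With $t=n^{-1/6}$, let $\alpha=ta+t^3a'$, $\beta=tb+t^3b'$ and $\eta_\pm=(\pm\alpha,\pm\beta,\vartheta)$. These points lie in $\Theta$ for large $n$. For the pair $(\eta_-,\eta_+)$ we have $\bar\lambda=0$, $\zeta=O(t)$, $q+R=O(t^3)$, and
\[
X=t^3(-\partial_{a'}G+b'\cdot s),\qquad P=-\tfrac13t^3(a\circ a\circ b)\cdot s+O(t^5).
\]
Lemma~\ref{lem:expansion} gives $D=2n^{-1/2}T^\perp_{a,b}+O(n^{-2/3})$ uniformly. From $\E_{\eta_\pm}e^{\mp D}=1$ we get $\E_{\eta_\pm}D=\pm\frac12\E_{\eta_\pm}D^2+O(n^{-3/2})$. By Lindeberg's theorem, $\ell_n=\frac12\sum_iD(\theta^{(i)})$ converges in law under $\eta_\pm$ to $N(\pm v^2,v^2)$.

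For the uniform prior on $\{\eta_-,\eta_+\}$, the posterior mean of $\lambda$ is $\beta\tanh\ell_n$. The Bayes risk is therefore $n^{-1/3}(|b|^2\psi(v)+o(1))$, and it bounds the minimax risk from below. The ratio $J_0=v^2/|b|^6$ does not change when $a$ is rescaled, and
\[
|b|^2\psi(v)=J_0^{-1/3}v^{2/3}\psi(v).
\]
Taking the supremum over the length of $a$, its direction, and $\vartheta$ gives the lower bound $C_*J^{-1/3}$.

\medskip\noindent\emph{Upper bound: the estimator.} Let $m=\lceil n/\log n\rceil$ and $n'=n-m$. Let $\tilde\eta=(\tilde\mu,\tilde\lambda,\tilde\vartheta)$ be an MLE over $\Theta$ from the first $m$ observations. From now on $f_0$, $\gamma$, $T^\perp$ and $\|\cdot\|$ are taken at $\tilde\vartheta$. Let $b$ be the orthogonal projection of $\tilde\lambda$ onto the subspace $\gamma\circ K$, and let $a\in K$ satisfy $\gamma\circ a=b$.

If $|\tilde\lambda|>n^{-1/7}$ or $|\tilde\lambda-b|>n^{-1/5}$, set $\widehat\lambda=\tilde\lambda$. Otherwise, set $\widehat\lambda=0$ if $b=0$, and if $b\ne0$ set
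\[
\widehat\lambda=b\tanh(v^2+vW),
\]
where
\[
v=\sqrt{n'}\,\|T^\perp_{a,b}\|,\qquad\varphi=\frac{T^\perp_{a,b}}{\|T^\perp_{a,b}\|},\qquad
W=\frac1{\sqrt{n'}}\sum_{i>m}\Bigl\{\varphi(\theta^{(i)}-\tilde\mu)-\int\varphi(\theta-\tilde\mu)f_{\tilde\eta}(\theta)\,d\theta\Bigr\}.
\]
The function $\varphi$ is odd, and it is bounded and Lipschitz with uniform constants. To see this, normalize $|b|=1$ by homogeneity. Then $|a|\lesssim1$ by \eqref{eq:alpha}, and $\|T^\perp_{a,b}\|^2\ge J$. By \eqref{eq:X}, the projection of $T_{a,b}$ is a combination of the sines and the first derivatives of $g$ with bounded coefficients.

\medskip\noindent\emph{Upper bound: the preliminary estimate.} We write $O^*$ for a bound that holds up to a fixed power of $\log n$. All bounds below are uniform in the true parameter $\eta\in\Theta$.

Take a $1/n$-net of $\Theta$ with $O(n^{2d+p})$ points. The log-density is uniformly Lipschitz in the parameter. So the net point nearest to $\tilde\eta$ has likelihood ratio at least $e^{-C}$ against $\eta$ on the first $m$ observations, for a constant $C$. For a fixed net point $\eta^\circ$, Markov's inequality applied to the square root of this ratio bounds the probability of such a value by $\exp(C/2-mH^2(\eta,\eta^\circ)/2)$. A union bound shows that, outside an event of probability $O(1/n)$,
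\[
H(\tilde\eta,\eta)\lesssim n^{-1/2}\log^2n .
\]
Since $|\widehat\lambda|\le\varepsilon$, the exceptional event contributes $O(1/n)$ to the risk. We condition on the first $m$ observations, outside that event.

Apply the notation of the previous section to the ordered pair $(\tilde\eta,\eta)$. Thus $(\alpha,\beta,\tau)=\frac12(\eta-\tilde\eta)$, and $q+R=O^*(n^{-1/2})$ by \eqref{eq:equiv}. In particular $|\alpha|+|\beta|=O^*(n^{-1/6})$. Put $\xi=1$ if $|\beta|\le|\bar\lambda|$, and $\xi=-1$ otherwise. As $\min(|\beta|,|\bar\lambda|)^2\le R$,
\begin{equation}\label{eq:sign}
|\lambda-\xi\tilde\lambda|=O^*(n^{-1/4}).
\end{equation}
If $\xi=1$, then $(\alpha,\beta)=O^*(n^{-1/4})$. If $\xi=-1$, then $\tilde\lambda=-\beta+O^*(n^{-1/4})$, and $\beta$ is within $O(q)$ of $\gamma\circ K$. Using \eqref{eq:alpha} for $\alpha+a$, we find in this case that
\begin{equation}\label{eq:mirror}
|\tilde\lambda|=O^*(n^{-1/6}),\qquad|\tilde\lambda-b|=O^*(n^{-1/4}),\qquad(\alpha,\beta)=-(a,b)+O^*(n^{-1/4}).
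\end{equation}
Since $T_{\alpha,\beta}$ is a homogeneous cubic in $(\alpha,\beta)$, both cases give
\begin{equation}\label{eq:cubic}
2T_{\alpha,\beta}=(\xi-1)T_{a,b}+O^*(n^{-7/12}).
\end{equation}

\medskip\noindent\emph{Upper bound: the risk.} Suppose that $|\tilde\lambda|>n^{-1/7}$ or $|\tilde\lambda-b|>n^{-1/5}$. For large $n$, \eqref{eq:mirror} forces $\xi=1$, and \eqref{eq:sign} bounds the loss by $O^*(n^{-1/2})$.

In the remaining case,
\begin{equation}\label{eq:remaining}
\lambda=\xi b+O(n^{-1/5}),\qquad\zeta=O(n^{-1/7}).
\end{equation}
If $b=0$, the loss is $O(n^{-2/5})$. Let $b\ne0$. Since $\|D\|_\infty\lesssim q+R\lesssim\zeta$,
\[
f_\eta-f_{\tilde\eta}=f_{\tilde\eta}(e^D-1)=f_0(y)D+O(\zeta(q+R)),\qquad\varphi(\theta-\tilde\mu)=\varphi(y)+O(\zeta).
\]
In $L^2(f_0)$, the function $\varphi$ is orthogonal to all even functions, to the sines and to the location scores. Of the explicit terms in \eqref{eq:expansion}, only $T_{\alpha,\beta}$ therefore contributes to the conditional mean of $W$. By \eqref{eq:cubic},
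\[
\E W=2\sqrt{n'}\int\varphi\,T_{\alpha,\beta}f_0+O^*(n^{-1/7})=(\xi-1)v+o(1).
\]
Also $\operatorname{Var}W=1+O(\zeta)$. Hence $Y=\xi(W+v)-v$ has mean $o(1)$ and variance $1+o(1)$. The summands of $W$ are independent and uniformly bounded, so the Berry--Esseen theorem shows that the distribution functions of $Y$ and $Z$ differ by $o(1)$, uniformly.

By the definition of $J$, we have $v^2\ge n'J|b|^6$. Consequently
\[
\E|\widehat\lambda-\xi b|^2=|b|^2\,\E\bigl[(1-\tanh(v^2+vY))^2\bigr]\le(n'J)^{-1/3}\,v^{2/3}\,\E\bigl[(1-\tanh(v^2+vY))^2\bigr].
\]
By \eqref{eq:tail}, there is a fixed $v_0$ such that the right side is at most $C_*(n'J)^{-1/3}$ for $v>v_0$. For $v\le v_0$, note that the integrand is a monotone function of $Y$ with values in $[0,4]$. Its expectation is thus $\psi(v)+o(1)$ uniformly in $v$, and the right side is at most $(C_*+o(1))(n'J)^{-1/3}$.

Finally, $n'/n\to1$, and the error in \eqref{eq:remaining} is $o(n^{-1/6})$. Minkowski's inequality bounds the conditional risk by $(C_*J^{-1/3}+o(1))n^{-1/3}$. The losses in the other cases were $o(n^{-1/3})$, so averaging over the first $m$ observations completes the proof. \qed

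\begin{thebibliography}{99}

\bibitem{AP} T. Abe and A. Pewsey. Sine-skewed circular distributions. \emph{Statistical Papers} 52 (2011), 683--707.

\bibitem{AL} J. Ameijeiras-Alonso and C. Ley. Sine-skewed toroidal distributions and their application in protein bioinformatics. \emph{Biostatistics} 23 (2022), 685--704.

\bibitem{ALL} A. Anastasiou, C. Ley and S. Loizidou. Construction of optimal tests for symmetry on the torus and their quantitative error bounds. arXiv:2510.06055, 2025.

\bibitem{Azz} A. Azzalini. A class of distributions which includes the normal ones. \emph{Scandinavian Journal of Statistics} 12 (1985), 171--178.

\bibitem{Bek} A. Bekker, N. Nakhaei Rad, M. Arashi and C. Ley. Generalized skew-symmetric circular and toroidal distributions. In \emph{Directional Statistics for Innovative Applications}, Springer, 2022, 161--186.

\bibitem{CS} G. Casella and W. E. Strawderman. Estimating a bounded normal mean. \emph{Annals of Statistics} 9 (1981), 870--878.

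\bibitem{HL12} M. Hallin and C. Ley. Skew-symmetric distributions and Fisher information -- a tale of two densities. \emph{Bernoulli} 18 (2012), 747--763.

\bibitem{HL14} M. Hallin and C. Ley. Skew-symmetric distributions and Fisher information: the double sin of the skew-normal. \emph{Bernoulli} 20 (2014), 1432--1453.

\bibitem{HK} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46 (2018), 2844--2870.

\bibitem{Kato} S. Kato. A distribution for a pair of unit vectors generated by Brownian motion. \emph{Bernoulli} 15 (2009), 898--921.

\bibitem{KP} S. Kato and A. Pewsey. A M\"obius transformation-induced distribution on the torus. \emph{Biometrika} 102 (2015), 359--370.

\bibitem{LL} C. Ley and S. Loizidou. Arctan-skewing: a new skewing scheme on the hypertorus. arXiv:2610.13310, 2026.

\bibitem{LV} C. Ley and T. Verdebout. Simple optimal tests for circular reflective symmetry about a specified median direction. \emph{Statistica Sinica} 24 (2014), 1319--1339.

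\bibitem{MHTS} K. V. Mardia, G. Hughes, C. C. Taylor and H. Singh. A multivariate von Mises distribution with applications to bioinformatics. \emph{Canadian Journal of Statistics} 36 (2008), 99--109.

\bibitem{MTS} K. V. Mardia, C. C. Taylor and G. K. Subramaniam. Protein bioinformatics and mixtures of bivariate von Mises distributions for angular data. \emph{Biometrics} 63 (2007), 505--512.

\bibitem{MSA} Y. Miyata, T. Shiohama and T. Abe. An extension of sine-skewed circular distributions. arXiv:2402.09788, 2024.

\bibitem{RCBR} A. Rotnitzky, D. R. Cox, M. Bottai and J. Robins. Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6 (2000), 243--284.

\bibitem{SLL} E. Schutte, S. Loizidou and V. Laheurte. On the singularity of the Fisher Information matrix in the sine-skewed family on the $d$-dimensional torus. arXiv:2603.04369, 2026.

\bibitem{SHD} H. Singh, V. Hnizdo and E. Demchuk. Probabilistic model for two dependent circular variables. \emph{Biometrika} 89 (2002), 719--723.

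\bibitem{UJ} D. Umbach and S. R. Jammalamadaka. Building asymmetry into circular distributions. \emph{Statistics \& Probability Letters} 79 (2009), 659--663.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{YW} K. Yang and Y. Wu. Exact global minimax risk near nonidentification. arXiv:2610.32546, 2026.

\end{thebibliography}

\end{document}
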